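# Limits of Discretization Approaches for Non-Convex MIQCQPs: Trading Binary Variables for Boolean Quadric and Semidefinite Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed-binary linear relaxations of the products $z_{ij}=x_ix_j$ of $n$ variables in $[0,1]$. We call a relaxation *hull-exact* if its integer-feasible points satisfy all inequalities of the Boolean quadric polytope. We show that the relaxation D-NMDT of depth $L\ge1$ is hull-exact if and only if $n\le 2^L+1$, and that Chebyshev breakpoints lower the required depth to $\frac12\log_2 n+O(1)$. Our main result is that the smallest hull-exact relaxation with at most $nL$ binary variables has $\exp(\Theta(n4^{-L}+\ln n))$ inequalities. Hence $(\frac12+o(1))\,n\log_2 n$ binary variables are necessary and sufficient at polynomial size, which is asymptotically half of what D-NMDT needs. For $s$ inequalities, with $n^C\le s\le e^{cn/L}$ and absolute constants $c,C>0$, we also show that the least possible violation of the semidefinite cuts is $\Theta(n4^{-L}/\ln s)$.

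## 1 Introduction

In this work, we study how strong a mixed-integer programming (MIP) relaxation of a non-convex mixed-integer quadratically constrained quadratic program (MIQCQP) can be for a given number of binary variables.

Beach, Burlacu, Bärmann, Hager and Hildebrand [1] introduced the *doubly discretized normalized multiparametric disaggregation technique* (D-NMDT). It relaxes all products of $n$ variables with $nL$ binary variables and error $2^{-2L-2}$ per product. They prove that its uniform breakpoints minimize the average error width among piecewise McCormick relaxations. To improve the dual bounds of their relaxations further, they suggest adding Boolean quadric polytope (BQP) cuts [6, 15] and positive semidefinite (PSD) cuts. Such cuts link many products, so the analysis of one product does not show what they add. We ask when the discretization already implies them, and how cheaply any MIP relaxation can do so.

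Without binary variables, the gap of the McCormick relaxation is analyzed in [4], and an exact description of the BQP has exponential size [10]. Lower bounds for approximate descriptions appear in [5, 9] and recently in [11, 20]. We claim no novelty for this case.

The closest result with integer variables is due to Cevallos, Weltge and Zenklusen [7]: a subexponential-size MIP whose convex hull projects onto the BQP needs $\Omega(n/\log n)$ integer variables. No bound for their model can exceed $n$, since one may declare $x$ binary. A relaxation of an MIQCQP with side constraints must keep the continuous points, and we show that this has a superlinear cost. The midpoint arguments of [2, 12] give no bound here, because BQP and PSD cuts define convex sets.

**Contribution.** We prove that D-NMDT of depth $L$ implies all BQP cuts on at most $2^L+1$ variables, and that this number is best possible. Chebyshev breakpoints raise it to $\Theta(4^L)$. We then determine, up to constants in the exponent, the least size of a relaxation with $nL$ binary variables that implies all BQP cuts. The lower bound allows arbitrary continuous auxiliary variables and assumes no grid. It also yields a tight bound for PSD cuts in the range stated in the abstract. All results concern integer-feasible points, so an implied cut may still strengthen the node relaxations in branch-and-bound.

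**Outline.** Sections 2 and 3 fix notation and describe the core relaxations. Section 4 introduces two strengthened relaxations. Section 5 proves the exactness thresholds, the lower bounds and the matching upper bounds. Two proofs are deferred to the appendices.

## 2 MIP Formulations

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. The constants $c,C>0$ and those in the $O$-notation are absolute. We write $|\cdot|$ for the Euclidean norm. With $\varphi(x)=(x,(x_ix_j)_{i<j})$, we consider
$$U=\varphi([0,1]^n),\qquad \bar U=\{(x,xx^\top):x\in[0,1]^n\},\qquad \mathrm{BQP}_n=\operatorname{conv}\varphi(\{0,1\}^n).$$
Rounding the coordinates independently shows that, for every box $D$,
$$\varphi(D)\subseteq\operatorname{conv}\{\varphi(x):x\text{ is a vertex of }D\}.\tag{1}$$
Thus $\mathrm{BQP}_n=\operatorname{conv}U$ is the set of all $\mathbb E\varphi(X)$ for random vectors $X\in[0,1]^n$. A *BQP cut* is a linear inequality valid for $\mathrm{BQP}_n$.

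An *MIP relaxation* of $U$ or $\bar U$ is a linear system in continuous and binary variables whose solution set has a projection containing that set. Its *size* $s$ is the number of inequalities. We always include the bounds $0\le x_i\le1$, so $s\ge2n$. Equations and continuous variables are not counted.

Fixing the binary variables and projecting gives a polyhedron, which we call a *slice*. The *domain* of a slice is the closed set of all $x\in[0,1]^n$ for which it contains $\varphi(x)$, or $(x,xx^\top)$, respectively. With $q$ binary variables, at most $2^q$ domains cover $[0,1]^n$.

**Definition 1.** An MIP relaxation of $U$ is *hull-exact* if all its slices lie in $\mathrm{BQP}_n$. The *PSD error* of an MIP relaxation of $\bar U$ is the least $\varepsilon\in[0,\infty]$ such that $Z-xx^\top\succeq-\varepsilon I$ for all points $(x,Z)$ of its slices.

A relaxation is hull-exact precisely if it gives the exact optimal value of every bilinear objective over the box. In that case, BQP cuts cannot improve its optimal value under any side constraints.

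## 3 Core Relaxations

### 3.1 Piecewise McCormick Relaxations

A *grid* $\mathbf t$ consists of breakpoints $0=t_0<\dots<t_N=1$ with $N\ge2$. A *cell* is a product $\prod_i[l_i,l_i+h_i]$ of $n$ grid intervals. The *piecewise McCormick relaxation* $\mathrm{PM}(\mathbf t)$ is the union, over all cells, of the sets given by the McCormick inequalities of all products on that cell.

A McCormick envelope is the convex hull of its four corner points. Hence $(x,z)$ belongs to the set of a cell if and only if each pair $i<j$ has a random vector $(\eta_i,\eta_j)\in\{0,1\}^2$ with
$$x_i=\mathbb E[l_i+h_i\eta_i],\quad x_j=\mathbb E[l_j+h_j\eta_j],\quad z_{ij}=\mathbb E[(l_i+h_i\eta_i)(l_j+h_j\eta_j)].\tag{2}$$
These pair distributions need not come from one joint distribution.

For $N=2^L$, we select a cell by $\beta_1,\dots,\beta_n\in\{0,1\}^L$ and
$$\alpha_{ik}\ge0,\qquad\sum_{k=1}^N\alpha_{ik}=1,\qquad\sum_{k=1}^N\alpha_{ik}\operatorname{bin}(k-1)=\beta_i,\tag{3}$$
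where $\operatorname{bin}$ denotes the vector of binary digits. These constraints force each $\alpha_i$ to be a unit vector. Big-$M$ constraints then model $\mathrm{PM}(\mathbf t)$ with size $O(n^2N^2)$. For the uniform grid, D-NMDT of *depth* $L$ models the same set with size $O(n^2L)$ [1].

We say that a relaxation is *based on* $\mathbf t$ if every cell lies in the domain of a single slice. Every relaxation obtained from D-NMDT by adding continuous variables and linear constraints is based on the uniform grid.

### 3.2 Chebyshev Breakpoints

**Definition 2.** The *coarseness* $\kappa(\mathbf t)$ is the maximum of $h^2/(4m(1-m))$ over all grid intervals, where $h$ is the length and $m$ is the midpoint. The *Chebyshev grid* is given by
$$t_k=\frac12\left(1-\frac{\cos((2k+1)\psi)}{\cos\psi}\right),\qquad\psi=\frac{\pi}{2N+2},\qquad k=0,\dots,N.$$

The uniform grid has coarseness $1/(2N-1)$. Coarseness measures intervals in the Fisher metric of Bernoulli distributions, and the resulting arcsine spacing is familiar from universal coding [16].

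**Proposition 1.** *Among grids with $N$ intervals, the Chebyshev grid has the least coarseness, namely $\tan^2\psi\le\pi^2/(4N^2)$.*

*Proof.* Its $k$-th interval has $m=\frac12(1-\cos 2k\psi)$ and $h=\tan\psi\,\sin2k\psi$, so every interval has ratio $\tan^2\psi$. The estimate follows from $\sin\psi\le\psi$ and $\cos\psi\ge1-2\psi/\pi$.

The ratio of $[a,b]$ equals $\frac{b-a}{b+a}\cdot\frac{b-a}{2-a-b}$, which is monotone under inclusion. Given another grid $\mathbf t'$, take the first $k\ge1$ with $t'_k\ge t_k$. Then $[t'_{k-1},t'_k]\supseteq[t_{k-1},t_k]$. ∎

All Chebyshev intervals have length at most $\pi/(2N)$. The maximum error per product is therefore at most $\pi^2/4$ times that of D-NMDT.

## 4 Strengthened MIP Relaxations

Our first construction lets the binary variables select a list of vertices of $\mathrm{BQP}_n$.

**Definition 3 (Sampled formulation).** Let $\mathbf t$ have $N=2^L$ intervals, and fix $\omega^1,\dots,\omega^R\in[0,1]^n$. The *sampled formulation* consists of (3) and
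$$X_i^r=\sum_{k:\ (t_{k-1}+t_k)/2\,\ge\,\omega_i^r}\alpha_{ik},\qquad(x,z)=\sum_{r=1}^R\lambda_r\varphi(X^r),\qquad\lambda\ge0,\quad\sum_r\lambda_r=1.$$

Each $X_i^r$ is $0$ or $1$ at integer-feasible points, so McCormick inequalities model $\lambda_rX_i^r$ and $(\lambda_rX_i^r)X_j^r$ exactly. The formulation has $nL$ binary variables and size $O(nN+n^2R)$, and its slices lie in $\mathrm{BQP}_n$. Theorem 4 shows that suitable samples make it a relaxation of $U$.

The second construction adds cuts on the residuals of D-NMDT. With univariate D-NMDT for the squares, integer-feasible points satisfy
$$Z-xx^\top=4^{-L}(H-\xi\xi^\top).\tag{4}$$
Here $\xi\in[0,1]^n$ is the vector of residuals scaled by $2^L$, and $H_{ij}$ satisfies the McCormick inequalities for $\xi_i\xi_j$. The entries of $H-\xi\xi^\top$ lie in $[-\frac14,\frac14]$, so the PSD error is at most $n4^{-L}/4$.

**Definition 4 (Block-tightened D-NMDT).** Identify $[n]$ with a subset of a field $\mathbb F$ whose order $n'$ is a power of two with $n\le n'<2n$. Let $V\subseteq\mathbb F$ be an additive subgroup of order $k\ge2$. For every block $B=(gV+f)\cap[n]$ with $g,f\in\mathbb F$ and $g\ne0$, add to D-NMDT the constraint
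$$\big((\xi_i)_{i\in B},(H_{ij})_{i<j\in B}\big)\in\mathrm{BQP}_{|B|}.$$

Writing these constraints as convex combinations of vertices gives a relaxation of $\bar U$ of size $O(n^2(L+2^k))$.

## 5 Theoretical Analysis

Table 1 summarizes the results on hull-exactness.

| MIP relaxation | Binary variables per variable $x_i$ |
|---|---|
| D-NMDT | $\lceil\log_2(n-1)\rceil$ |
| Best of size $n^C$ based on a uniform grid with $2^L$ intervals and $nL$ binary variables | $\log_2(n/\ln n)\pm O(1)$ |
| Piecewise McCormick on the best grid | $\frac12\log_2n\pm O(1)$ |
| Best of size $n^C$ | $\frac12\log_2(n/\ln n)\pm O(1)$ |

**Table 1.** The least depth for hull-exactness. Here $n\ge3$, and $C$ is a sufficiently large fixed constant.

### 5.1 Exactness of Piecewise McCormick Relaxations

We start with a construction that combines the pair distributions in (2).

**Lemma 1.** *Let $(x,z)$ satisfy (2), let $F\subseteq[n]$, and put $\theta_i=1-\sum_{j\in F\setminus\{i\}}h_j$. Suppose that there is a random set $B\subseteq F$ with $|B|\le2$ and*
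$$\Pr[B=\{i,j\}]=h_ih_j,\qquad\Pr[B=\{i\}]=h_i\theta_i$$
*for distinct $i,j\in F$. Given $B$, draw $(\eta_i)_{i\in B}$ as in (2). Set $X_i=\eta_i$ for $i\in B$ and $X_i=l_i/(1-h_i)$ for $i\in F\setminus B$. Then $X\in[0,1]^F$, $\mathbb EX_i=x_i$ and $\mathbb EX_iX_j=z_{ij}$ for distinct $i,j\in F$.*

*Proof.* We have $l_i\le1-h_i$. The events $i\in B$ have probabilities $h_i$ and are pairwise independent. Hence $\mathbb EX_i=l_i+h_i\mathbb E\eta_i$ and
$$\mathbb EX_iX_j=l_il_j+l_ih_j\mathbb E\eta_j+l_jh_i\mathbb E\eta_i+h_ih_j\mathbb E\eta_i\eta_j=z_{ij}.\qquad∎$$

**Theorem 1.** *For the uniform grid with $N\ge2$ intervals, $\mathrm{PM}(\mathbf t)$ is hull-exact if and only if $n\le N+1$. In particular, for every $n$, D-NMDT of depth $L\ge1$ implies all BQP cuts involving at most $2^L+1$ indices.*

*Proof.* Let $n\le N+1$ and $F=[n]$. The probabilities in Lemma 1 are nonnegative, and their sum is
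$$\frac{n(2N+1-n)}{2N^2}\le\frac{N(N+1)}{2N^2}\le1.$$
We give the remaining probability to $B=\emptyset$ and obtain $(x,z)=\mathbb E\varphi(X)\in\mathrm{BQP}_n$. The statement on cuts follows by projecting onto their indices.

Conversely, consider
$$x_1-\sum_{j\ge2}z_{1j}+\sum_{2\le i<j}z_{ij}\ge0.$$
At a binary point with $k$ ones among $x_2,\dots,x_n$, the left side is $\binom k2$ or $(k-1)(k-2)/2$. So this is a BQP cut. Take $x_i=1/(2N)$ for all $i$, $z_{1j}=1/(2N^2)$ for $j\ge2$, and all other $z_{ij}=0$. This point satisfies the McCormick inequalities on $[0,1/N]^n$. Its left side is $(N+1-n)/(2N^2)$, which is negative for $n>N+1$. ∎

For example, depth $1$ already implies all triangle inequalities. On general grids, the threshold is governed by the coarseness.

**Theorem 2.** *The relaxation $\mathrm{PM}(\mathbf t)$ is hull-exact if $n\,\kappa(\mathbf t)\le1/192$, and only if $(n-1)\,\kappa(\mathbf t)\le1$. Thus the Chebyshev grid is hull-exact for $N\ge22\sqrt n$, while every grid needs $N\ge\frac\pi2\sqrt{n-1}-1$.*

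*Proof.* Sufficiency is proved in Appendix A. For necessity, take an interval attaining $\kappa(\mathbf t)$. The point $x_i=m$, $z_{ij}=m^2-h^2/4$ lies in $\mathrm{PM}(\mathbf t)$. If it equals $\mathbb E\varphi(X)$ for a binary $X$, then
$$0\le\operatorname{Var}\Big(\sum_iX_i\Big)=nm(1-m)-n(n-1)h^2/4.$$
The bounds on $N$ follow from Proposition 1, $48\pi^2<22^2$ and $\psi\le\tan\psi$. ∎

### 5.2 Lower Bounds for Arbitrary MIP Relaxations

We show that every domain of a small hull-exact relaxation has volume at most $(C\ln s/n)^{n/2}$. The first step is the factorization argument of Yannakakis [19].

**Definition 5.** A set $S\subseteq\mathbb R^n$ is *$(r,\rho)$-factorable* if there are nonnegative functions $\lambda_k$ and $g_k$ such that
$$(a^\top x-b)^2+\rho|a|^2=\sum_{k=1}^r\lambda_k(a,b)\,g_k(x)\qquad\text{for all }x\in S,\ a\in\mathbb R^n,\ b\in\mathbb R.$$

**Lemma 2.** *Let $S$ be a nonempty subset of a domain of a relaxation of size $s$. Then $S$ is $(s+n+1,\rho)$-factorable in each of the following cases:*

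1. *The PSD error is at most $\rho$.*
2. *The relaxation is hull-exact, and $x_i(1-x_i)\le\rho$ for all $x\in S$ and $i\in[n]$.*

*Proof.* Fix the binary variables of the domain, and choose a feasible lifted point for each $x\in S$. By Farkas' lemma, an affine function that is nonnegative on the slice is, on the lifted polyhedron, a nonnegative combination of the $s$ slacks and the constant $1$.

In the first case, apply this to $a^\top Za-2b\,a^\top x+b^2+\rho|a|^2$. In the second case, apply it to
$$\sum_ia_i^2x_i+2\sum_{i<j}a_ia_jz_{ij}-2b\,a^\top x+b^2.$$
At $\varphi(x)$, this function equals $(a^\top x-b)^2+\sum_ia_i^2x_i(1-x_i)$, so it is nonnegative on $\mathrm{BQP}_n$. Finally, add the $n$ terms $a_i^2(\rho-x_i(1-x_i))$. ∎

For a distribution $\mu$ on $\{-1,1\}^n$, let $D(\mu)$ be $n\ln2$ minus its entropy in natural units. The following estimate is proved in Appendix B.

**Lemma 3.** *If $\mu$ has covariance matrix $\Sigma$, then $\det\big(\frac12(I+\Sigma)\big)\ge e^{-35D(\mu)}$.*

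We now cover a factorable set by shrinking ellipsoids. As in [5], we read the factorization as a mixture of distributions. Testing the variance of an inner product on high-entropy distributions is an idea from the gap-Hamming problem [8, 18]. Here it produces a smaller ellipsoid, and a trace invariant allows us to repeat the step.

**Proposition 2.** *Let $r\ge2$, $\rho>0$ and $u_0\ge1$. If a measurable $(r,\rho)$-factorable set $S$ lies in a ball of radius $\sqrt{n\rho u_0}$, then*
$$\operatorname{vol}(S)\le\Big(\frac{C\rho\ln r}{n}\Big)^{n/2}u_0^{\,C\ln r}.$$

*Proof.* After translating and scaling, we may assume that the ball is centered at $0$ and that $\rho=1$. Put
$$K=\ln(12r)\le5\ln r,\qquad\Psi(u)=\frac1u-\ln u.$$
The function $\Psi$ is convex, with $\Psi'(u)=-(1+u)/u^2$. A *node* is a pair $(A,u)$ with $A\succ0$, $\operatorname{tr}A\le n$ and $u>0$. Its ellipsoid and weight are
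$$E(A,u)=\{x:x^\top Ax\le nu\},\qquad w(A,u)=(\det A)^{-1/2}e^{-1152K\Psi(u)}.$$

*Claim.* Every node $(A,u)$ has at most $r+1$ child nodes $(A',u')$ such that

- (i) their ellipsoids cover $S\cap E(A,u)$;
- (ii) $u'\ge u/4$ and $\Psi(u')\ge\Psi(u)+1/64$;
- (iii) their weights sum to at most $w(A,u)$.

*Construction.* By the spectral theorem, write $A=T^\top T$ with $TT^\top$ diagonal. For every $\sigma\in\{-1,1\}^n$ we then have $|T^\top\sigma|^2=\tau$, where $\tau=\operatorname{tr}A$. Put
$$\Gamma=n(1+u),\qquad b=\sqrt{3\Gamma},\qquad\gamma=\frac{nu^2}{16(1+u)}.$$
Let $\mu_k$ be the distribution on $\{-1,1\}^n$ proportional to $\lambda_k(T^\top\sigma,b)$, omitting any $k$ for which this function vanishes identically. Let $\Sigma_k$ be its covariance matrix and $D_k=D(\mu_k)$. Define
$$A_k=T^\top\,\frac{I+\Sigma_k}{2}\,T,\qquad u_k=u-\frac{\gamma}{4n}\cdot\frac{D_k+K}{K}.$$
Since $TT^\top$ is diagonal and $(\Sigma_k)_{ii}\le1$, we have $\operatorname{tr}A_k\le\operatorname{tr}A$. The children are $(A,u/2)$ and those $(A_k,u_k)$ with $u_k\ge u/4$.

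*Proof of (i).* Let $x\in S\cap E(A,u)$, $y=Tx$ and $v=|y|^2\le nu$. If $v\le nu/2$, the first child covers $x$. So assume $v>nu/2$.

Let $\sigma$ be uniform on $\{-1,1\}^n$, and put
$$Y=\sigma^\top y,\qquad M=(Y-b)^2+\tau,\qquad Q=\mathbb EM=v+\tau+b^2\le4\Gamma.$$
Let $\nu$ be the distribution of $\sigma$ with density $M/Q$. Under the uniform distribution, the odd moments of $Y$ vanish and $\mathbb EY^4\le3v^2$. Hence $\mathbb E_\nu Y=-2bv/Q$ and $\mathbb E_\nu Y^2\le v+2v^2/Q$, which gives
$$\operatorname{Var}_\nu Y\le v-\frac{2v^2(2b^2-Q)}{Q^2}\le v-\frac{v^2}{4\Gamma}\le v-\gamma.$$
Moreover, $M\le2Y^2+2b^2+\tau$ implies $(\mathbb EM^2)^{1/2}\le2\sqrt3\,Q$. By Jensen's inequality, $D(\nu)\le\ln(\mathbb EM^2/Q^2)\le\ln12$.

The factorization at $a=T^\top\sigma$ shows that $\nu=\sum_kp_k\mu_k$ for a probability vector $p$ depending on $x$. The variance of a mixture is at least the average variance. Its entropy is at most the average entropy plus $\ln r$. Therefore
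$$\sum_kp_k\,(v-y^\top\Sigma_ky)\ge\gamma,\qquad\sum_kp_kD_k\le K.$$
It follows that some $k$ satisfies $v-y^\top\Sigma_ky\ge\gamma(D_k+K)/(2K)$. For this $k$,
$$\frac{nu}4\le\frac v2\le x^\top A_kx=v-\frac{v-y^\top\Sigma_ky}{2}\le nu_k.$$
Thus $(A_k,u_k)$ is a child and covers $x$.

*Proof of (ii) and (iii).* For a child $(A_k,u_k)$, convexity gives
$$\Psi(u_k)-\Psi(u)\ge\frac{D_k+K}{64K}.$$
By Lemma 3, its weight is at most $e^{17.5D_k-18(D_k+K)}\le e^{-K}$ times $w(A,u)$. The same bound holds for $(A,u/2)$, because $\Psi(u/2)-\Psi(u)\ge\ln2$. As $(r+1)e^{-K}\le1$, the claim follows.

*Iteration.* We have $\operatorname{vol}E(A,u)\le(2\pi eu)^{n/2}(\det A)^{-1/2}$. If $u_0\le K/n$, the result follows from $S\subseteq E(I,u_0)$. Otherwise, start at $(I,u_0)$ and replace every node with $u>K/n$ by its children. By (ii), this ends with finitely many leaves, all with $K/(4n)\le u\le K/n$. At a leaf, $\Psi(u)\le2/u\le8n/K$. By (i) and (iii),
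$$\operatorname{vol}(S)\le\Big(\frac{2\pi eK}{n}\Big)^{n/2}e^{9216n}\,w(I,u_0)\le\Big(\frac{2\pi eK}{n}\Big)^{n/2}e^{9216n}\,u_0^{1152K}.\qquad∎$$

**Theorem 3.** *There is a constant $c>0$ such that every MIP relaxation with $q$ binary variables and size at most $s$ has the following properties.*

1. *If it is hull-exact, then $\ln s\ge c\,n\,4^{-q/n}$.*
2. *If it is hull-exact and based on $\mathbf t$, then $\ln s\ge c\,n\,\kappa(\mathbf t)$.*
3. *If it relaxes $\bar U$, and $q\le nL$ for some $L\ge1$ with $L\ln s\le cn$, then its PSD error is at least $c\,n\,4^{-L}/\ln s$.*

*Proof.* We apply Lemma 2 and Proposition 2 with $r=s+n+1\le s^2$.

For the first part, choose a domain of volume at least $2^{-q}$. It lies in a ball of radius $\sqrt n/2$, so we may take $\rho=1/4$ and $u_0=1$. This gives $2^{-q}\le(C\ln s/(2n))^{n/2}$.

For the second part, take an interval $J$ attaining $\kappa(\mathbf t)$, and let $S=J^n$. Since $h/2\le\min\{m,1-m\}$, each $x\in J$ satisfies
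$$x(1-x)\le m(1-m)+\tfrac h2|1-2m|\le2m(1-m).$$
Take $\rho=2m(1-m)$, which is at least $h^2/4$, and $u_0=1$. We obtain $h^2\le4Cm(1-m)\ln s/n$.

For the third part, let $c\le1$ and suppose that the PSD error is at most $\rho=cn4^{-L}/\ln s$. Then $\rho\ge4^{-L}$, so we may take $u_0=4^L$. A domain of volume at least $2^{-nL}$ yields
$$1\le2^{nL}\,(2Cc\,4^{-L})^{n/2}\,e^{3CL\ln s}\le(2Cc\,e^{6C})^{n/2}.$$
This is false for small $c$. ∎

### 5.3 Matching Upper Bounds

We analyze the sampled formulation by the $\varepsilon$-net method for random polytopes; see [13]. We use two standard facts.

- *Hypercontractivity* [14, Chapter 10]. A polynomial $g$ of degree at most two in independent Bernoulli variables with means in $[\delta,1-\delta]$ satisfies $\mathbb Eg^4\le(9/\delta)^2(\mathbb Eg^2)^2$.
- *Sauer's lemma for halfspaces.* Closed halfspaces cut at most $(p+1)^{d+1}$ different subsets from $p$ points in $\mathbb R^d$.

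**Theorem 4.** *Let $\mathbf t$ have $N=2^L$ intervals, and put $\kappa=\kappa(\mathbf t)$ and $\delta=\min\{t_1,1-t_{N-1}\}$. For some*
$$R=O\big(\delta^{-4}(n^3+nL)(1+\kappa)^n\big)$$
*and suitable samples, the sampled formulation is a hull-exact relaxation of $U$ based on $\mathbf t$.*

*Proof.* Let $P_x$ be the product distribution on $\{0,1\}^n$ with mean $x$. Fix a cell with center $m$, a vertex $x$ of this cell, and a closed halfspace $\{\ell\le0\}$ containing $\varphi(x)$. Let $\mathcal A=\{X\in\{0,1\}^n:\ell(\varphi(X))\le0\}$.

The polynomial $g(X)=\ell(\varphi(X))-\ell(\varphi(x))$ has mean zero under $P_x$, and $\mathcal A\supseteq\{g\le0\}$. Each coordinate of $X$ is constant or has mean in $[\delta,1-\delta]$. If $g=0$ almost surely, then $P_x(\mathcal A)=1$. Otherwise, the Cauchy–Schwarz inequality, Hölder's inequality and hypercontractivity give
$$P_x(\mathcal A)\ge\frac{(\mathbb E|g|)^2}{4\,\mathbb Eg^2}\ge\frac{(\mathbb Eg^2)^2}{4\,\mathbb Eg^4}\ge\frac{\delta^2}{324}.$$
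Next,
$$\sum_X\frac{P_x(X)^2}{P_m(X)}=\prod_i\Big(1+\frac{(x_i-m_i)^2}{m_i(1-m_i)}\Big)\le(1+\kappa)^n.$$
By Cauchy–Schwarz again, $P_m(\mathcal A)\ge\epsilon$, where $\epsilon=(\delta^2/324)^2(1+\kappa)^{-n}$.

Now choose $\omega^1,\dots,\omega^R$ independently and uniformly. For each fixed cell, $X^1,\dots,X^R$ are independent samples from $P_m$. They all miss a given set $\mathcal A$ with probability at most $e^{-\epsilon R}$. With $d=n(n+1)/2$, there are at most $N^n(2^n+1)^{d+1}$ pairs of a cell and such a set. For $R$ of the stated order, the union bound yields samples that miss none of them.

Thus no halfspace separates a lifted vertex of a cell from that cell's points $\varphi(X^1),\dots,\varphi(X^R)$. Their convex hull contains all lifted vertices, and by (1) it contains the graph over the whole cell. ∎

For the PSD error, we average principal submatrices over a design, as in [3].

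**Proposition 3.** *Block-tightened D-NMDT has PSD error at most $2n4^{-L}/k$.*

*Proof.* Let $W$ be the off-diagonal part of $H-\xi\xi^\top$. On each block, $W$ is the off-diagonal part of a covariance matrix with diagonal entries at most $\frac14$. So its principal submatrix on the block is $\succeq-\frac14I$.

For fixed $g$, the blocks partition $[n]$. Distinct $i,j$ share a block for exactly $k-1$ of the $n'-1$ values of $g$. Averaging the block-diagonal matrices gives $\frac{k-1}{n'-1}W\succeq-\frac14I$. By (4), the PSD error is at most
$$\frac{4^{-L}}4\Big(1+\frac{n'-1}{k-1}\Big)\le\frac{4^{-L}n'}{k}.\qquad∎$$

**Corollary 1.** *For suitable constants $c,C>0$ and integers $L\ge1$, the following hold.*

1. *The least size of a hull-exact relaxation with at most $nL$ binary variables is $\exp(\Theta(n4^{-L}+\ln n))$.*
2. *If $2^L\le n$, the least size of a hull-exact relaxation based on the uniform grid with $2^L$ intervals is $\exp(\Theta(n2^{-L}+\ln n))$.*
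3. *If $n^C\le s\le2^n$, the least number of binary variables of a hull-exact relaxation of size at most $s$ is $\frac n2\log_2(n/\ln s)\pm O(n)$.*
4. *If $n^C\le s\le e^{cn/L}$, the least PSD error with at most $nL$ binary variables and size at most $s$ is $\Theta(n4^{-L}/\ln s)$.*

*Proof.* The lower bounds follow from Theorem 3 and $s\ge2n$.

The uniform grid has $\delta=1/N$, and the Chebyshev grid has $\delta=2\sin^2\psi\ge2/(N+1)^2$. For $N=O(n)$, Theorem 4 therefore gives size $n^{O(1)}e^{\kappa n}$ on both grids. This proves the first two parts. In the first part, we use depth $\lfloor\log_2n\rfloor$ if $2^L>n$.

For the third part, take the Chebyshev grid with the least $L\ge1$ such that $\frac{\pi^2}4n4^{-L}\le\frac12\ln s$. For the fourth, apply Proposition 3 with $k$ the largest power of two not exceeding $\frac12\log_2s$. ∎

## 6 Conclusion

D-NMDT implies all BQP cuts exactly from depth $\lceil\log_2(n-1)\rceil$ on, for $n\ge3$. Among mixed-binary linear relaxations of polynomial size, the best possible saving in binary variables is asymptotically a factor of two. Moving the breakpoints achieves this saving, whereas adding polynomially many constraints on the uniform grid does not. For the PSD error, in the range of Corollary 1, no relaxation of size $s$ with as many binary variables improves on D-NMDT by more than a factor $O(\ln s)$.

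We have not optimized the constants, and we make no computational claims. The guarantee $N\ge22\sqrt n$ improves on $N\ge n-1$ only from about $n=500$ on, and Theorem 4 is an existence result. We leave open whether Theorem 3 extends to unbounded integer variables.

## A Proof of Sufficiency in Theorem 2

We first treat variables whose intervals are short compared with their distance from $0$ and $1$.

**Lemma 4.** *Let $p\in(0,1)^n$ and $v_i=p_i(1-p_i)$. Suppose that $0<\gamma_i\le v_i/4$ and $V:=\sum_i\gamma_i^2/v_i\le1/4$. If $|z_{ij}-p_ip_j|\le\gamma_i\gamma_j/4$ for all $i<j$, then $(p,z)\in\mathrm{BQP}_n$.*

*Proof.* Fix signs $\sigma_{ij}=\sigma_{ji}\in\{-1,1\}$. Let $Y_i$ be independent Bernoulli variables with means $p_i$, and put
$$\zeta_i=\frac{\gamma_i(Y_i-p_i)}{v_i},\qquad G_j=\operatorname{clip}\Big(\sum_{i\ne j}\sigma_{ij}\zeta_i\Big),\qquad X_j=\frac{p_j+Y_j}2+\gamma_j(G_j-\mathbb EG_j),$$
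where $\operatorname{clip}$ is the projection onto $[-1,1]$. Then $\mathbb EX_j=p_j$, and $X_j\in[0,1]$ because $2\gamma_j\le v_j/2$. Also $|\zeta_i|\le\frac14$ and $\operatorname{Var}G_j\le V$.

Let $i\ne j$. Changing $Y_i$ from $0$ to $1$ never decreases $\sigma_{ij}G_j$. It increases this quantity by exactly $\gamma_i/v_i$ whenever $|\sum_{k\ne i,j}\sigma_{kj}\zeta_k|\le\frac34$. By Chebyshev's inequality, that event has probability at least $1-2V$. Hence $\sigma_{ij}\operatorname{Cov}(Y_i,G_j)\ge(1-2V)\gamma_i$. Together with $|\operatorname{Cov}(G_i,G_j)|\le V$, this gives
$$\sigma_{ij}\operatorname{Cov}(X_i,X_j)\ge(1-3V)\gamma_i\gamma_j\ge\gamma_i\gamma_j/4.$$

The signs were arbitrary. So every linear functional is at least as large somewhere on the compact convex set $\{z:(p,z)\in\mathrm{BQP}_n\}$ as anywhere on the stated box. By separation, this set contains the box. ∎

Now let $\kappa=\kappa(\mathbf t)$ satisfy $n\kappa\le1/192$, and let $(x,z)$ satisfy (2) on a cell with center $m$. Reflections $x_i\mapsto1-x_i$ preserve $\mathrm{BQP}_n$, McCormick envelopes and the ratio in Definition 2. We may therefore assume $m_i\le\frac12$ for all $i$. Note that $h_i^2\le4\kappa m_i$.

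*Variables near the boundary.* Let $F=\{i:m_i<24h_i\}$. For $i\in F$ we have $h_i\le96\kappa$, so $\sum_{i\in F}h_i\le\frac12$. Lemma 1 applies with $\theta_i\ge\frac12$. It provides $B$, $(\eta_i)_{i\in B}$ and $(X_i)_{i\in F}$ with the correct moments.

*Mixed pairs.* For $j\notin F$, define the random variable
$$p_j=\begin{cases}x_j+\dfrac{h_j}{\theta_i}\big(\mathbb E[\eta_j\mid\eta_i]-\mathbb E\eta_j\big)&\text{if }B=\{i\},\\[1ex] x_j&\text{if }|B|\ne1,\end{cases}$$
where the expectations refer to the pair distribution of $i,j$ in (2). Then $\mathbb E[p_j\mid B]=x_j$. For $i\in F$, only the event $B=\{i\}$ contributes to $\mathbb E[X_i(p_j-x_j)]$, and thus
$$\operatorname{Cov}(X_i,p_j)=h_ih_j\operatorname{Cov}(\eta_i,\eta_j)=z_{ij}-x_ix_j.\tag{5}$$

*Remaining pairs.* We have
$$\operatorname{Var}p_j\le\sum_{i\in F}\frac{h_ih_j^2}{4\theta_i}\le\frac{h_j^2}4.$$
For distinct $j,k\notin F$, the constants $e_{jk}=z_{jk}-x_jx_k-\operatorname{Cov}(p_j,p_k)$ therefore satisfy $|e_{jk}|\le h_jh_k/2$.

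In every outcome, $|p_j-m_j|\le3h_j\le m_j/8$, so $v_j=p_j(1-p_j)\ge m_j/3$. With $\gamma_j=2h_j$, we obtain
$$\gamma_j\le\frac{m_j}{12}\le\frac{v_j}4,\qquad\sum_{j\notin F}\frac{\gamma_j^2}{v_j}\le48\kappa n\le\frac14.$$
Conditionally on $B$ and $(\eta_i)_{i\in B}$, Lemma 4 lets us draw binary variables $X_j$, $j\notin F$, with means $p_j$ and covariances $e_{jk}$. (With fewer than two such indices, this is trivial.) By (5) and the law of total covariance, $\mathbb E\varphi(X)=(x,z)$. ∎

## B Proof of Lemma 3

Write $D=D(\mu)$, and let $\mathbb E$ without a subscript refer to uniform $\sigma\in\{-1,1\}^n$. By Jensen's inequality, every function $f$ satisfies
$$\mathbb E_\mu f\le D+\ln\mathbb Ee^f.\tag{6}$$
Let $\bar\sigma=\mathbb E_\mu\sigma$. Taking $f=\bar\sigma^\top\sigma$ and using $\cosh t\le e^{t^2/2}$ gives $|\bar\sigma|^2\le2D$.

Let $B$ be symmetric with zero diagonal and operator norm at most $\frac18$. The decoupling inequality [17, Theorem 6.1.1] states that $\mathbb E\Phi(\sigma^\top B\sigma)\le\mathbb E\Phi(4\sigma^\top B\sigma')$ for convex $\Phi$ and an independent copy $\sigma'$. For $\Phi=\exp$, the bound on $\cosh$ lets us replace $\sigma$ and $\sigma'$ in turn by independent standard Gaussian vectors. Hence
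$$\mathbb Ee^{\sigma^\top B\sigma}\le\det(I-16B^2)^{-1/2}\le e^{16\|B\|_F^2}.\tag{7}$$

Put $G=\frac12(I+\Sigma)\succeq\frac12I$ and $W=G^{-1}-I$. Then $W$ has operator norm at most $1$, and its off-diagonal part $W_0$ has operator norm at most $2$. Since $I-G=GW$,
$$\chi:=\operatorname{tr}(W(I-G))=\operatorname{tr}(WGW)\ge\tfrac12\|W\|_F^2.$$
We have $2(I-G)=I-\mathbb E_\mu\sigma\sigma^\top+\bar\sigma\bar\sigma^\top$. Applying (6) and (7) with $B=-W_0/32$ yields
$$2\chi=-\mathbb E_\mu\,\sigma^\top W_0\sigma+\bar\sigma^\top W\bar\sigma\le32D+\tfrac12\|W\|_F^2+2D\le34D+\chi.$$
Thus $\chi\le34D$, and
$$-\ln\det G=\ln\det(I+W)\le\operatorname{tr}W=\chi+\operatorname{tr}(I-G)=\chi+\tfrac12|\bar\sigma|^2\le35D.\qquad∎$$
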